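# Inexact Tensor Methods with Warm Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much work the subsolver of a basic tensor method must do over a whole run. Consider the method of order $p\ge2$, with rate $O(1/k^p)$, and a subsolver whose steps have order $q<p$. We show that if the subsolver keeps one vector between its calls, then $O(\varepsilon^{-1/p}+\varepsilon^{-2/(3q+1)})$ inner steps suffice in total. Hence the average work per iteration stays bounded for $p\le(3q+1)/2$, and for odd $q$ this threshold is sharp. In particular, the methods of orders four and five need only a bounded average number of third-order steps per iteration. For first-order subsolvers, the memory is necessary: Krylov subsolvers started from zero need $\Omega(\varepsilon^{-(p+1)/(2p)})$ steps under every accuracy rule, compared with $O(\varepsilon^{-1/2})$ for the warm start.

## 1. Introduction

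### 1.1. Motivation

An iteration of the basic tensor method minimizes a regularized Taylor polynomial of degree $p$. Doikov and Nesterov (2020) proved that its rate $O(1/k^p)$ survives if the $k$th subproblem is solved to accuracy $\delta_k=c/k^{p+1}$ in function value, or to an accuracy proportional to the last progress. Their theorems count outer iterations, whereas their experiments also compare running times and numbers of Hessian-vector products.

These measures need not agree. Even if the $k$th subproblem has radius $O(1/k)$, the complexity bound of an optimal method of order $q$ allows about $k^{2(p-q)/(3q+1)}$ steps for reaching accuracy $\delta_k$. This grows with $k$ for every $q<p$. So we ask: *does the work of the subsolver have to grow with the iterations?*

The answer depends on what the subsolver remembers. We replace the bound on each residual by an inequality that links consecutive subproblems, and we count the work of the entire run.

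### 1.2. Related Work

For $p=2$, Nesterov (2019) gave a subsolver with rate $O(1/t^6)$. Combined with the rule $\delta_k=c/k^3$, it gives $O(\varepsilon^{-3/4})$ inner steps in total. Carmon and Duchi (2018) proved Krylov lower bounds for a single cubic subproblem. Such bounds cannot simply be summed along a run.

The third-order step is implementable with one matrix factorization (Nesterov, 2021). Efficient implementation for $p\ge4$ is mentioned as an open question by Doikov and Nesterov (2020). Ahmadi et al. (2024) treat all orders by semidefinite programming, with a different choice of regularization.

More is known for accelerated outer schemes. The second-order method of Carmon et al. (2022) uses an optimal number of first-order operations, up to an additive logarithmic term. Tupitsa (2026) combines cubic models with subspace optimization. Our subject is the basic scheme, which builds its model at the current iterate.

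Starting from the previous Newton step is an established heuristic (Martens, 2010). Its relation to momentum was observed by Sutskever et al. (2013) and Henriques et al. (2018). Under this interpretation, our regularizer acts as a speed-dependent friction, of the kind studied by Attouch et al. (2020). Carrying a prox-center between inner loops is also the mechanism of gradient sliding (Lan, 2016). Our subsolver adapts the method of Kovalev and Gasnikov (2022), which builds on Monteiro and Svaiter (2013).

### 1.3. Contributions

Put $\nu=(3q+1)/2$.

- We introduce a warm inexact step and prove that the monotone basic method retains its rate $O(1/k^p)$ for composite problems (Theorem 1).
- For every $1\le q<p$, we implement the method with $O(\varepsilon^{-1/p}+\varepsilon^{-1/\nu})$ steps of order $q$, without logarithmic factors (Theorem 2). For odd $q$, the second term cannot be improved (Proposition 1).
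- We prove that the worst-case total cost of cold-started Krylov subsolvers is $\Theta(\varepsilon^{-(p+1)/(2p)})$ under the best accuracy rule (Theorem 3). Thus the known exponent $3/4$ for cubic Newton is sharp with cold starts, and a warm start lowers it to $1/2$.

These results concern the convergence of the method. We do not claim that each warm step meets the tolerance $c/k^{p+1}$, or that an isolated step of order $p\ge4$ is cheap to compute accurately.

### 1.4. Contents

Section 2 fixes the setting. Section 3 presents the outer method, and Section 4 the subsolver. Section 5 contains the lower bounds. The longer proofs follow the references.

## 2. Notation

We work in $\mathbb R^n$ with the Euclidean norm and the induced norms of multilinear forms. The problem is
$$\min_x\ \{F(x)=f(x)+\psi(x)\},$$
where $\psi$ is proper, closed and convex, and $f:\mathbb R^n\to\mathbb R$ is convex.

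**Assumption 1.** For some $p\ge2$, the derivative $D^pf$ is $L_p$-Lipschitz. There is a minimizer $x^*$, and for the starting point $x_0\in\operatorname{dom}\psi$,
$$D:=\sup\{\|x-x^*\|:F(x)\le F(x_0)\}<\infty .$$

We write $F^*=F(x^*)$ and $\Delta_k=F(x_k)-F^*$. The letter $C$ denotes positive constants that depend only on $p$ and may change between occurrences.

## 3. Tensor Methods with Warm Starts

### 3.1. Model of the Objective

Fix $H>0$ with $H\ge pL_p$, and put $h=H/(2(p+1)!)$. As a function of the displacement $u$, the model at $x$ is
$$m_x(u)=\varphi_x(u)+\psi(x+u),\qquad 
\varphi_x(u)=\sum_{i=0}^p\frac{D^if(x)[u]^i}{i!}+\frac{H\|u\|^{p+1}}{(p+1)!}.$$
For $H\ge pL_p$, the function $\varphi_x$ is convex (Nesterov, 2021). Taylor's formula and $L_p\le H/2$ give
$$F(x+u)+h\|u\|^{p+1}\le m_x(u)\le F(x+u)+3h\|u\|^{p+1}.\tag{1}$$

**Lemma 1.** *Let $1\le q<p$. There is $L_q>0$ such that, for all $u$ and all $x$ with $F(x)\le F(x_0)$,*
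$$\|D^{q+1}\varphi_x(u)\|\le\Lambda(\|u\|),\qquad \Lambda(t):=L_q+2Ht^{p-q}.\tag{2}$$
*If $D^qf$ is Lipschitz, any positive Lipschitz constant can serve as $L_q$.*

**Proof.** The $p$th derivative of $\|u\|^{p+1}$ is $(p+1)!$-Lipschitz (Rodomanov and Nesterov, 2020). Hence the regularizer and the function $\varphi_x-f(x+\cdot)$ have Lipschitz $p$th derivatives, with constants $H$ and $2H$. Their derivatives up to order $p$ vanish at zero. By integration, their derivatives of order $q+1$ are bounded by $H\|u\|^{p-q}$ and $2H\|u\|^{p-q}$, respectively. This proves the last claim.

In general, the $(q+1)$th derivative of the Taylor polynomial is bounded by a polynomial in $\|u\|$ of degree $p-q-1$. Its coefficients are bounded on the compact level set, so it is at most $L_q+H\|u\|^{p-q}$ for some $L_q$. ∎

### 3.2. Monotone Method

The subsolver receives a guess $v$ for the displacement. It returns a displacement $s$ and a guess $v_+$ for its next call.

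**Definition 1.** Let $M>0$. A pair $(s,v_+)$ is a *warm $M$-step* from $(x,v)$ if, for all $u$,
$$m_x(s)+\frac M4\|s-v\|^2+\frac M2\|u-v_+\|^2\le m_x(u)+\frac M2\|u-v\|^2.\tag{3}$$

The parameter $M$ plays the role of the inner accuracy: setting $M=0$ would describe the exact tensor step. Taking $u=s$ gives
$$\|s-v_+\|^2\le\tfrac12\|s-v\|^2.\tag{4}$$

We insert this step into Algorithm 1 of Doikov and Nesterov (2020).

> **Algorithm 1. Monotone Tensor Method with Warm Starts**
>
> Set $v_0=0$. For $k=1,2,\dots$:
>
> 1. Compute a warm $M_k$-step $(s_k,v_k)$ from $(x_{k-1},v_{k-1})$.
> 2. If $F(x_{k-1}+s_k)<F(x_{k-1})$, set $x_k=x_{k-1}+s_k$. Otherwise set $x_k=x_{k-1}$.

The vector $v_k$ is kept even after a rejected step. Define
$$E_0=\Delta_0,\qquad E_k=\Delta_k+\frac{M_k}2\|v_k\|^2,\qquad \sigma_k=\|s_k-v_{k-1}\|.$$
If $M_k$ is nonincreasing, then (1) and (3) with $u=0$ yield
$$E_k+h\|s_k\|^{p+1}+\frac{M_k}4\sigma_k^2\le E_{k-1}.\tag{5}$$

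**Theorem 1.** *Fix any $R>0$ and choose*
$$\boxed{M_k=hR^{p-1}k^{2-p}.}\tag{6}$$
*Then, for all $k\ge1$,*
$$F(x_k)-F^*\le E_k\le\frac{Ch\max\{R,D\}^{p+1}}{k^p}.$$

The usual analysis compares the step with a displacement of length about $D/k$ towards $x^*$. With $v=0$, the last term in (3) is then of order $MD^2/k^2$, which calls for $M_k$ of order $k^{1-p}$. Rule (6) is larger by a factor of $k$. This is possible because the quadratic terms nearly telescope, and the regularizer absorbs the remainder.

**Example 1.** Let $p=2$, $\nabla^2f\preceq L_1I$ and $M=2L_1$. One composite gradient step on the model,
$$s=v_+=\arg\min_u\Big\{\langle\nabla f(x)+\nabla^2f(x)v,u\rangle+\frac M2\|u-v\|^2+\frac H6\|u\|^3+\psi(x+u)\Big\},$$
satisfies (3). Indeed, the minimized function is $M$-strongly convex, and the linearization error lies between $0$ and $\frac M4\|u-v\|^2$. Theorem 1 with $R=M/h$ gives the rate $O((HD^3+L_1^3/H^2)/k^2)$ with one Hessian-vector product per iteration.

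## 4. Total Work of the Subsolver

Fix $1\le q<p$ and recall that $\nu=(3q+1)/2$. In Sections 4.1 and 4.2, the data $x,v,M$ are fixed, with $F(x)\le F(x_0)$. We write $\varphi=\varphi_x$ and
$$g(u)=m_x(u)+\frac M4\|u-v\|^2 .$$

### 4.1. Steps of Order $q$

For a point $y$ and $\mu>0$, consider
$$\Phi(u)=g(u)+\frac\mu2\|u-y\|^2=m_x(u)+Q(u),$$
where $Q$ collects the two quadratic terms. Let $\varphi_{q,z}(w)$ be the Taylor polynomial of degree $q$ of $w\mapsto\varphi(z+w)$ at zero. Put
$$\lambda_z(t)=2\Lambda(\|z\|+2t)\,t^{q-1}.$$
A *step of order $q$* at $z$ computes
$$w=\arg\min_{w'}\Big\{\varphi_{q,z}(w')+\int_0^{\|w'\|}\lambda_z(t)\,t\,dt+Q(z+w')+\psi(x+z+w')\Big\}.\tag{7}$$
This is our unit of work. It is the usual tensor step, with its radial term adjusted to the growth allowed in (2).

Problem (7) is strongly convex. For $q=1$ this is clear. For $q\ge2$, convexity of $\varphi$ and (2) give $\nabla^2\varphi_{q,z}(w)\succeq-\frac12\lambda_z(\|w\|)I$, while the radial term has Hessian at least $\lambda_z(\|w\|)I$.

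Write $\lambda=\lambda_z(\|w\|)$. The optimality condition and Taylor's formula give
$$\xi:=\nabla\varphi(z+w)-\nabla\varphi_{q,z}(w)-\lambda w\in\partial\Phi(z+w),\qquad
\|\xi+\lambda w\|\le\frac\lambda2\|w\|.\tag{8}$$

For $q=3$, the implementation of Nesterov (2021) carries over. From
$$0\preceq\nabla^2\varphi(z\pm2w)\preceq\nabla^2\varphi(z)\pm2D^3\varphi(z)[w]+\lambda_z(\|w\|)I$$
we obtain $\frac12\nabla^2\chi_0\preceq\nabla^2\chi\preceq\frac32\nabla^2\chi_0$. Here $\chi$ is the smooth part of (7), and $\chi_0$ is $\chi$ without the cubic Taylor term. The gradient method with prox-function $\chi_0$ therefore converges linearly, with an absolute ratio (Lu et al., 2018). When $\psi=0$, one eigendecomposition of $\nabla^2\varphi(z)$ reduces each of its iterations to a scalar equation.

### 4.2. Computing a Warm Step

The procedure $\operatorname{Prox}(y,\mu)$ starts at $z=y$ and repeats the following:

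1. Compute $w,\lambda,\xi$ by (7) and (8), and set $b=z+w$.
2. If $\|\xi\|\le\frac\mu2\|b-y\|$, return $b$ and $\eta=\xi-\mu(b-y)\in\partial g(b)$.
3. Otherwise replace $z$ by $z-\xi/\lambda$.

**Lemma 2.** *The procedure terminates. With $r=\|b-y\|$, its output satisfies*
$$\langle\eta,y-b\rangle\ge\frac{\|\eta\|^2}{2\mu}+\frac38\mu r^2,\tag{9}$$
*and it makes at most $1+C\big(\Lambda(\|y\|+8r)\,r^{q-1}/\mu\big)^{2/q}$ steps of order $q$.*

> **Algorithm 2. Subsolver with $T$ Stages**
>
> Set $b_0=c_0=v$, $A_0=0$ and $\Psi_0(u)=\frac M4\|u-v\|^2$. For $i=1,\dots,T$:
>
> 1. Set $A_i=(i/T)^\nu$, $a_i=A_i-A_{i-1}$ and $\mu_i=MA_i/(2a_i^2)$.
> 2. Set $y_i=(A_{i-1}b_{i-1}+a_ic_{i-1})/A_i$ and $(b_i,\eta_i)=\operatorname{Prox}(y_i,\mu_i)$.
> 3. Set $\Psi_i(u)=\Psi_{i-1}(u)+a_i\big[g(b_i)+\langle\eta_i,u-b_i\rangle+\frac M4\|u-b_i\|^2\big]$ and $c_i=\arg\min\Psi_i$.
>
> Return $(s,v_+)=(b_T,c_T)$.

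The weights and the extragradient procedure follow Kovalev and Gasnikov (2022). The quadratic terms added in step 3 are what produce (3).

**Lemma 3.** *For every integer $T\ge1$, Algorithm 2 returns a warm $M$-step. With $\sigma=\|s-v\|$, the number of steps of order $q$ is at most*
$$T+CT\left(\frac{\Lambda(\|v\|+\sigma)\,\sigma^{q-1}}{MT^\nu}\right)^{2/q}.$$

The cost thus depends on the correction $\sigma$ to the guess. By (5) and Theorem 1, these corrections are $O(k^{-3/2})$ in mean square, while the bound for the guesses themselves is only $O(1/k)$.

### 4.3. Complexity of the Whole Run

**Theorem 2.** *Let $R\ge D$ and $\vartheta=L_q/(hR^{p-q})$. Run Algorithm 1 with rule (6), and compute its $k$th step by Algorithm 2 with*
$$\boxed{T_k=\big\lceil(\vartheta k^{p-\nu})^{1/\nu}\big\rceil.}$$
*Then the number $W_K$ of steps of order $q$ in the first $K$ iterations satisfies*
$$W_K\le C\big(K+(\vartheta K^p)^{1/\nu}\big).\tag{10}$$
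*If $p<\nu$, then $W_K=K+o(K)$. For $0<\varepsilon\le hR^{p+1}$, an $\varepsilon$-solution is found within*
$$C\left[\Big(\frac{HR^{p+1}}\varepsilon\Big)^{1/p}+\Big(\frac{L_qR^{q+1}}\varepsilon\Big)^{2/(3q+1)}\right]\tag{11}$$
*steps of order $q$. For $R<D$, the same statements hold with $C$ depending also on $D/R$.*

The first term in (11) is the iteration bound of the exact basic method. The second has the form of the bound for an optimal method of order $q$ applied directly to $F$. Thus the two complexities add.

**Table 1.** Inner work for different orders. The third column is the estimate from Section 1.1.

| $p$ | $q$ | Subproblem $k$, solved separately | Warm start, average over $k$ iterations | Warm start, total |
|---|---|---|---|---|
| 2 | 1 | $O(k^{1/2})$ | $O(1)$ | $O(\varepsilon^{-1/2})$ |
| 3 | 1 | $O(k)$ | $O(k^{1/2})$ | $O(\varepsilon^{-1/2})$ |
| 4 | 3 | $O(k^{1/5})$ | $1+o(1)$ | $O(\varepsilon^{-1/4})$ |
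| 5 | 3 | $O(k^{2/5})$ | $O(1)$ | $O(\varepsilon^{-1/5})$ |
| $\ge6$ | 3 | $O(k^{(p-3)/5})$ | $O(k^{(p-5)/5})$ | $O(\varepsilon^{-1/5})$ |

## 5. Lower Bounds

In this section $\psi=0$.

### 5.1. Subsolvers with Arbitrary Memory

A *query of order $q$* returns the derivatives up to order $q$, at one point, of the current Taylor polynomial of $f$. Following Carmon et al. (2020), call a run from $x_0=0$ *zero-respecting* if its iterates and query points use only coordinates that occur in nonzero entries of earlier answers. Our method has this property, and each of its steps of order $q$ uses two queries.

The next statement uses the hard function of Nesterov (2021). For odd $q<p$, this function coincides with its own Taylor polynomial of degree $p$.

**Proposition 1.** *Let $q<p$ be odd, $L_q,R>0$ and $N\ge1$. There is a convex polynomial $f$ with $L_p=0$, with $L_q$-Lipschitz $q$th derivative and with $D\le R$, such that every zero-respecting run with at most $N$ queries of order $q$ has*
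$$f(x_k)-f^*\ge\frac{L_qR^{q+1}}{CN^{\nu}}.$$

Within this class of methods, and for odd $q$, the rate $O(1/k^p)$ can therefore be guaranteed with bounded average work **if and only if $p\le(3q+1)/2$**. Gradient steps support $p=2$, and third-order steps support $p\le5$.

### 5.2. Cold-Started Subsolvers

Let $f$ be quadratic with Hessian $G$. Then $\nabla m_x(u)$ equals $\nabla f(x)+Gu$ plus a scalar multiple of $u$. Suppose that a subsolver starts from $u=0$ and stays in the span of the model gradients it has computed. After $t_k$ gradient evaluations, it gives
$$x_k-x_{k-1}\in\operatorname{span}\{G^j\nabla f(x_{k-1}):0\le j<t_k\}.\tag{12}$$
This covers gradient, fast gradient, conjugate gradient and Lanczos subsolvers, with any stopping rule.

If the subsolver never returns a model value larger than its starting value, then (1) implies
$$h\sum_k\|x_k-x_{k-1}\|^{p+1}\le f(x_0)-f^*.\tag{13}$$
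By (5), Algorithm 1 with rule (6) satisfies (13) too. Of the two conditions, only (12) distinguishes the cold start.

**Theorem 3.** *Fix $p\ge2$ and $L_1,H,R>0$. For every sufficiently small $\varepsilon>0$, there are a quadratic $f$ with $0\prec G\preceq L_1I$ and a starting point with $D=R$ that have the following property. Every sequence satisfying (12), (13) and $f(x_K)-f^*\le\varepsilon$ has*
$$\sum_{k=1}^Kt_k>\frac1{600}\Big(\frac{L_1R^2}\varepsilon\Big)^{1/2}\Big(\frac{hR^{p+1}}\varepsilon\Big)^{1/(2p)}.\tag{14}$$
*The exponent of $\varepsilon$ in (14) is attained by a cold-started method.*

Compared with (11) for $q=1$, a cold start asymptotically costs an extra factor equal to the square root of the outer iteration bound. The theorem concerns a fixed $H$, as in the algorithms analyzed by Doikov and Nesterov (2020). It does not cover line searches that let $H$ tend to zero.

---

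# Supplementary Material

## A. Proof of Theorem 1

Put $\Gamma=h\max\{R,D\}^{p+1}$. The acceptance rule ensures
$$F(x_k)\le F(x_{k-1}+s_k),\qquad \|x_k-x_{k-1}\|\le\|s_k\|,\qquad \|x_k-x^*\|\le D.$$
For $\alpha\in[0,1]$ and $u=\alpha(x^*-x_{k-1})$, inequalities (1), (3), (4) and convexity of $F$ give
$$\begin{aligned}
&\Delta_k+h\|s_k\|^{p+1}+\frac{M_k}2\big(\|s_k-v_k\|^2+\|v_k-u\|^2\big)\\
&\qquad\le(1-\alpha)\Delta_{k-1}+\frac{M_k}2\|v_{k-1}-u\|^2+3h(\alpha D)^{p+1}.
\end{aligned}\tag{15}$$

For $k=1$ and $\alpha=1$, the right-hand side is at most $\frac72\Gamma$. Since $\|v_1\|^2\le2\|v_1-u\|^2+2D^2$, we get
$$E_1\le8\Gamma,\qquad h\|s_1\|^{p+1}\le\tfrac72\Gamma.\tag{16}$$
By (5), $E_k\le8\Gamma$ for all $k\ge1$. It remains to consider $k\ge k_0:=9(p+1)$.

For these $k$, define
$$\alpha_k=\frac{p+1}k,\qquad u_k=\alpha_k(x^*-x_{k-1}),\qquad
V_k=(1-\alpha_k)\Delta_{k-1}+\frac{M_k}2\|v_{k-1}-u_k\|^2 .$$
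Write $\alpha=\alpha_{k+1}\le1/9$, $b=v_k-u_k$ and $e=u_k-u_{k+1}$. Since $\alpha_k-\alpha_{k+1}=\alpha/k$,
$$\|e\|\le\alpha(D/k+\|s_k\|).$$
We also have
$$\|b\|^2\le3\big(\|v_k-s_k\|^2+\|s_k\|^2+\alpha_k^2D^2\big).$$
Convexity of the squared norm gives $\|b+e\|^2\le\|b\|^2/(1-\alpha)+\|e\|^2/\alpha$. Using $(1-\alpha)^{-2}\le1+3\alpha$, we obtain
$$\begin{aligned}
\frac{\|v_k-u_{k+1}\|^2}{1-\alpha}
&\le(1+3\alpha)\|b\|^2+2\alpha(D/k+\|s_k\|)^2\\
&\le\|b\|^2+\|v_k-s_k\|^2+13\alpha_k\big(\|s_k\|^2+\alpha_k^2D^2\big).
\end{aligned}$$
Combine this with $M_{k+1}\le M_k$ and with (15) for $u=u_k$:
$$\frac{V_{k+1}}{1-\alpha_{k+1}}\le V_k+3h(\alpha_kD)^{p+1}+7\alpha_k^3M_kD^2+\big[7\alpha_kM_k\|s_k\|^2-h\|s_k\|^{p+1}\big].$$

By (6), $\alpha_kM_k=(p+1)h(R/k)^{p-1}$. The bracket can thus be positive only if $\|s_k\|\le CR/k$, so it is always at most $C\Gamma/k^{p+1}$. The two preceding terms obey the same bound. Bernoulli's inequality gives $1-\alpha_{k+1}\le(k/(k+1))^{p+1}$. Hence
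$$(k+1)^{p+1}V_{k+1}\le k^{p+1}V_k+C\Gamma.$$
Since $V_{k_0}\le2E_{k_0-1}+M_1D^2\le17\Gamma$, summation yields $V_k\le C\Gamma/k^p$. Finally, $M_k\le2^{p-2}M_{k+1}$, and so
$$E_k\le CV_{k+1}+M_k\|u_{k+1}\|^2\le C\Gamma/k^p.\qquad∎$$

## B. Proof of Lemma 2

At termination, $\|\eta+\mu(b-y)\|\le\mu r/2$. Squaring gives (9).

Let $\hat u$ minimize $\Phi$, and put $d=\|y-\hat u\|$. If $w=0$, then $\xi=0$ and the procedure stops. For a step that does not stop, put $z_+=z-\xi/\lambda$. By $\langle\xi,z+w-\hat u\rangle\ge0$ and (8),
$$\|z_+-\hat u\|^2\le\|z-\hat u\|^2+\|\xi/\lambda+w\|^2-\|w\|^2\le\|z-\hat u\|^2-\tfrac34\|w\|^2 .$$
Suppose that the first $J\ge1$ steps do not stop. Then $d>0$, all these steps have $\|z\|+2\|w\|\le\|y\|+5d$, and one of them has $\|w\|^2\le4d^2/(3J)$.

Strong convexity of $\Phi$ gives $\|b-\hat u\|\le\|\xi\|/\mu$. Thus, at every step,
$$d\le\|b-y\|+\|\xi\|/\mu.\tag{17}$$
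At the selected step the stopping test fails, so
$$\mu d<3\|\xi\|\le\tfrac92\lambda\|w\|\le9\Lambda(\|y\|+5d)\Big(\frac{4d^2}{3J}\Big)^{q/2}.$$
Therefore $J\le C(\Lambda(\|y\|+5d)d^{q-1}/\mu)^{2/q}$, and the procedure terminates. At the last step, (17) gives $d\le3r/2$, which proves the claim. ∎

## C. Proof of Lemma 3

Put $r_i=\|b_i-y_i\|$ and $S_i=\frac38\sum_{j\le i}A_j\mu_jr_j^2$. We first show by induction that
$$\min\Psi_i\ge A_ig(b_i)+S_i,\tag{18}$$
where $A_0g(b_0)$ is read as zero. The function $\Psi_{i-1}$ is $(M/2)$-strongly convex. The induction hypothesis and $\eta_i\in\partial g(b_i)$ give
$$\begin{aligned}
\Psi_i(u)&\ge A_ig(b_i)+S_{i-1}+\langle\eta_i,A_{i-1}b_{i-1}+a_iu-A_ib_i\rangle+\frac M4\|u-c_{i-1}\|^2\\
&\ge A_ig(b_i)+S_{i-1}+A_i\langle\eta_i,y_i-b_i\rangle-\frac{a_i^2}M\|\eta_i\|^2 .
\end{aligned}$$
Since $a_i^2/M=A_i/(2\mu_i)$, inequality (9) proves (18).

Strong convexity of $g$ gives $\Psi_i\le A_ig+\Psi_0$. Moreover, $\nabla^2\Psi_i=\frac M2(1+A_i)I$. Therefore, for all $u$ and $i\ge1$,
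$$A_ig(b_i)+S_i+\frac{M(1+A_i)}4\|u-c_i\|^2\le A_ig(u)+\frac M4\|u-v\|^2.\tag{19}$$
For $i=T$, this implies (3).

To count the steps, let $\bar u$ minimize $g$ and put $\rho=\|\bar u-v\|$. Taking $u=\bar u$ in (19) yields
$$S_T\le M\rho^2/4,\qquad\|c_i-\bar u\|\le\rho,\qquad\|v_+-\bar u\|\le\rho/\sqrt2.$$
By (4), $\|v_+-v\|\le2\sigma$. Thus $\rho\le2\sigma+\rho/\sqrt2$, and so $\rho\le7\sigma$.

Since $a_i\le\nu A_i/i$, we have $A_i\mu_i\ge Mi^2/(2\nu^2)$. It follows that
$$\sum_{i=1}^Ti^2r_i^2\le C\sigma^2,\qquad \mu_i\ge\frac{MT^\nu i^{2-\nu}}{2\nu^2}.\tag{20}$$
By Cauchy–Schwarz, $\sum_ir_i\le C\sigma$. Each $y_i$ is a convex combination of $b_{i-1}$ and $c_{i-1}$, so induction gives $\|y_i-\bar u\|\le\rho+\sum_{j<i}r_j$. Consequently,
$$\Lambda(\|y_i\|+8r_i)\le C\Lambda(\|v\|+\sigma).$$

Apply Lemma 2 and use $\nu-2=3(q-1)/2$. The number of steps is at most
$$T+C\Big(\frac{\Lambda(\|v\|+\sigma)}{MT^\nu}\Big)^{2/q}\sum_{i=1}^T(i^3r_i^2)^{(q-1)/q}.$$
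By (20), the average of the numbers $i^3r_i^2$ is at most $C\sigma^2$. Concavity bounds the last sum by $CT\sigma^{2(q-1)/q}$. For $q=1$, the sum is simply $T$. ∎

## D. Proof of Theorem 2

Consider a block $j\le k<2j$, where $j$ is a power of two. For $j\ge2$, inequality (5) and Theorem 1 give
$$\sum_{k=j}^{2j-1}M_k\sigma_k^2\le4E_{j-1}\le ChR^{p+1}/j^p.$$
By (6), the numbers $\beta_k:=k^3\sigma_k^2/R^2$ therefore satisfy
$$\sum_{k=j}^{2j-1}\beta_k\le Cj.\tag{21}$$
For $j=1$, this follows from (16), since $\sigma_1=\|s_1\|$. In particular, $\sigma_k\le CR/k$. Theorem 1 also gives $\|v_{k-1}\|\le CR/k$. Hence
$$\Lambda(\|v_{k-1}\|+\sigma_k)\le L_q+Ch(R/k)^{p-q}.$$

Put $\theta_k=\vartheta k^{p-\nu}/T_k^\nu\le1$. Substituting (6), we obtain
$$\frac{\Lambda(\|v_{k-1}\|+\sigma_k)\,\sigma_k^{q-1}}{M_kT_k^\nu}\le\theta_k\beta_k^{(q-1)/2}+\frac Ck.$$
By Lemma 3 and $\beta_k^{(q-1)/q}\le1+\beta_k$, iteration $k$ takes at most
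$$T_k+CT_k\big[\theta_k^{2/q}(1+\beta_k)+k^{-2/q}\big]\tag{22}$$
steps. Within the block, $T_k\le C(1+\vartheta^{1/\nu}j^{p/\nu-1})$. By (21), the block costs at most $C(j+(\vartheta j^p)^{1/\nu})$. Summing over the powers of two $j\le K$ proves (10). The choice $K=\lceil(ChR^{p+1}/\varepsilon)^{1/p}\rceil$ gives (11).

If $p<\nu$, then $T_k=1$ for large $k$ and $\theta_k\to0$. By (21) and (22), the block costs $j+o(j)$. Every iteration takes at least one step, so $W_K=K+o(K)$.

The condition $R\ge D$ was used only to replace $\max\{R,D\}$ by $R$. Without it, the constants acquire powers of $D/R$. ∎

## E. Proof of Proposition 1

Let $n=2N$. Write $y_i=x^{(i)}-x^{(i+1)}$ for $1\le i\le n$, with $x^{(n+1)}=0$, and take
$$f(x)=\gamma\sum_{i=1}^n\Big(\frac{y_i^{q+1}}{q+1}-\tau^qy_i\Big),\qquad
\gamma=\frac{L_q}{q!\,2^{q+1}},\qquad\tau=\frac R{4n^{3/2}}.$$
This is a convex polynomial of degree $q+1\le p$. Since $\|y\|\le2\|x\|$, its $q$th derivative is $L_q$-Lipschitz.

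If $f(x)\le f(0)=0$, then $\|y\|_1^{q+1}/n^q\le(q+1)\tau^q\|y\|_1$. Hence $\|y\|_1\le2n\tau$ and $\|x\|\le2n^{3/2}\tau=R/2$. This gives $D\le R$.

Every query returns derivatives of $f$ itself. The linear part of $f$ involves only $x^{(1)}$. At a point supported on the first $j$ coordinates, $y_i=0$ for $i>j$, so the derivatives up to order $q$ involve only the first $j+1$ coordinates. After $N$ queries, all iterates therefore have $y_i=0$ for $i>N$. Each summand is minimized at $y_i=\tau$, and so
$$f(x_k)-f^*\ge\frac q{q+1}\gamma N\tau^{q+1}\ge\frac{L_qR^{q+1}}{CN^\nu}.\qquad∎$$

## F. Proof of Theorem 3

Condition (12) factors the residual polynomial, with one factor for each outer iteration. We show that only the factors with a root near zero can make much progress in the slowest direction. There are few such factors, and (13) limits the progress they make.

**The function.** Write
$$L=L_1,\quad a=\frac{16\varepsilon}{R^2},\quad B=\Big(\frac{hR^{p+1}}\varepsilon\Big)^{1/p},\quad N=\frac1{150}\sqrt{\frac{LB}a},\quad n=\lfloor N\rfloor+1.$$
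Thus $N$ is the right-hand side of (14). Take $\varepsilon$ small enough that $L\ge2a$. Put
$$\zeta(z)=\frac{L+a-2z}{L-a},$$
and define $\ell_1,\dots,\ell_n\in(a,L)$ by $\zeta(\ell_j)=\cos\frac{(2j-1)\pi}{2n}$. On $\mathbb R^{n+1}$, let
$$f(x)=\tfrac12\langle Gx,x\rangle,\qquad G=\operatorname{diag}(a,\ell_1,\dots,\ell_n),$$
$$x_0^{(0)}=R/\sqrt2,\qquad x_0^{(j)}=\sqrt{8\varepsilon/(n\ell_j)}\quad(1\le j\le n).$$
Then $f(x_0)=8\varepsilon$ and $D=\sqrt{2f(x_0)/a}=R$.

Suppose that $\sum_kt_k\le N$. By (12), $x_k=P_k(G)x_0$, where
$$P_0=1,\qquad P_k=Q_1\cdots Q_k,\qquad Q_k(0)=1,\qquad\deg Q_k\le t_k.$$
For $P=P_K$, the inequality $f(x_K)\le\varepsilon$ reads
$$P(a)^2+\frac1n\sum_{j=1}^nP(\ell_j)^2\le\frac14.\tag{23}$$

**Counting roots.** Expand $P(z)=\sum_{i<n}c_i\mathcal T_i(\zeta(z))$ in Chebyshev polynomials. Their discrete orthogonality and (23) give $c_0^2+\frac12\sum_{i\ge1}c_i^2\le\frac14$. Hence $\sum_i|c_i|\le\sqrt n$.

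All roots of $\mathcal T_i$ lie in $(-1,1)$. Therefore, for complex $\zeta$,
$$|\mathcal T_i(\zeta)|\le\mathcal T_i(1+|\zeta-1|)\le\exp\big(i\sqrt{2|\zeta-1|}\big).$$
If $t\ge a$ and $|z|\le t$, then $|\zeta(z)-1|\le8t/L$, and so
$$|P(z)|\le\sqrt n\,\exp\big(4N\sqrt{t/L}\big).$$
Let $Z(t)$ count the roots of $P$ in $|z|\le t$, with multiplicity. Since $P(0)=1$, Jensen's formula on the circle of radius $et$ gives
$$Z(t)\le\tfrac12\ln n+7N\sqrt{t/L},\qquad t\ge a.$$

Set $t_*=(64aN)^2/L=(64/150)^2aB$, so that $N\sqrt{t_*/L}=64B/150^2$. As $\varepsilon\to0$, the number $B$ grows like a power of $1/\varepsilon$, whereas $\ln n=O(\ln(1/\varepsilon))$. Thus, for small $\varepsilon$, we have $t_*\ge a$ and
$$Z(t)\le8N\sqrt{t/L}\qquad\text{for all }t\ge t_*.$$
It follows that
$$Z(t_*)\le\frac{512B}{150^2}<\frac B{43},\qquad
\sum_{\substack{P(z)=0\\|z|>t_*}}\frac a{|z|}\le a\int_{t_*}^\infty\frac{Z(t)}{t^2}\,dt\le\frac{16aN}{\sqrt{Lt_*}}=\frac14.\tag{24}$$

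**Progress in the slowest direction.** Let $\mathcal I$ be the set of indices $k\le K$ for which $Q_k$ has a root in $|z|\le t_*$. By (24), $|\mathcal I|<B/43$. Put $\pi_k=\min\{1,|P_k(a)|\}$. Then $\pi_0=1$, and $\pi_K\le1/2$ by (23).

For $k\notin\mathcal I$, let $\omega_k=\sum_{Q_k(z)=0}a/|z|$. These numbers sum to at most $1/4$. Moreover,
$$|Q_k(a)|=\prod_{Q_k(z)=0}|1-a/z|\ge1-\omega_k,$$
so $\pi_k\ge\pi_{k-1}-\omega_k$.

For $k\in\mathcal I$, the identity $x_k^{(0)}=P_k(a)R/\sqrt2$ gives
$$\pi_k\ge\pi_{k-1}-\sqrt2\,\|x_k-x_{k-1}\|/R.$$
Summing over all $k$, we obtain
$$\sum_{k\in\mathcal I}\|x_k-x_{k-1}\|\ge\frac R{4\sqrt2}>\frac R6 .$$
Hölder's inequality and (13) now give
$$\Big(\frac R6\Big)^{p+1}\le\Big(\frac B{43}\Big)^p\frac{8\varepsilon}h=\frac{8R^{p+1}}{43^p}.$$
Thus $(43/6)^p\le48$, which is false for $p\ge2$. This proves (14).

**Attaining the exponent.** Run Algorithms 1 and 2 with $q=1$, but reset the guess to zero before every call. Take $R\ge D$ and
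$$M_k=h(R/k)^{p-1},\qquad T_k=\big\lceil\sqrt{L_1/M_k}\,\big\rceil.$$
On quadratics, this method satisfies (12). It also satisfies (13), by (1) and (3) with $u=v=0$.

Apply (15) with the zero guess and $\alpha=\min\{1,(p+1)/k\}$:
$$\Delta_k+h\|s_k\|^{p+1}\le\Big(\frac{k-1}k\Big)^{p+1}\Delta_{k-1}+Ch\Big(\frac Rk\Big)^{p+1}.$$
Hence $\Delta_k\le ChR^{p+1}/k^p$ and $\|s_k\|\le CR$. For fixed $L_1,H,R$, Lemma 3 bounds the work at iteration $k$ by $O(T_k)=O(k^{(p-1)/2})$. Summation up to $K=O(\varepsilon^{-1/p})$ gives $O(\varepsilon^{-(p+1)/(2p)})$. ∎
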